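# Short Proofs of Optimality and Convergence Results for Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bueno, Haeser and Rojas showed that a solution of a Generalized Nash Equilibrium Problem (GNEP) may fail the Approximate-KKT (AKKT) condition, even in the jointly convex case. We prove this by one sign inequality, which gives more: in their example, at every point and for all nonnegative multipliers, some player has KKT residual at least 1. We also give a direct proof that augmented Lagrangian multipliers stay bounded along a subsequence converging to a feasible quasinormal point, assuming, as they do, that the lower-level multipliers are bounded. Their results on separable constraints and on the cone continuity property are proved in full along known lines, so that no external lemma is needed.

**Key words:** Generalized Nash Equilibrium Problems, Approximate-KKT conditions, Quasinormality, Augmented Lagrangian methods.

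## 1 Introduction

A Generalized Nash Equilibrium Problem (GNEP) consists of $N$ coupled problems

$$\min_{x^v} f^v(x^v,x^{-v})\quad \text{s.t.}\quad g^v(x^v,x^{-v})\le 0,\qquad v=1,\dots,N. \tag{1.1}$$

Player $v$ chooses the block $x^v\in\mathbb R^{n_v}$ of $x\in\mathbb R^n$, and $x^{-v}$ collects the other blocks. The functions $f^v:\mathbb R^n\to\mathbb R$ and $g^v:\mathbb R^n\to\mathbb R^{m_v}$ are continuously differentiable. A point $\bar x$ is feasible if it satisfies all the constraints. It is a solution if each $\bar x^v$ solves problem $v$ with $x^{-v}=\bar x^{-v}$. The game is jointly convex if each $f^v$ is convex in $x^v$ and the players share one convex constraint function.

In nonlinear programming, every local minimizer satisfies the Approximate-KKT (AKKT) condition [2]. The main result of Bueno, Haeser and Rojas [8], which they identify as their major contribution, is that this fails for GNEPs [8, Example 5.1]. Their proof, the only one known to us, assumes that AKKT sequences exist, computes two limits, and obtains a contradiction from the limit of a quotient of multipliers. In Theorem 4.1 we keep their example and replace that argument by the observation that the player with the larger variable has residual at least 1.

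The abstract of [8] announces three further results, and we prove these too:

- AKKT is necessary when the constraints are suitably separable (Theorem 4.2).
- Feasible limit points of an augmented Lagrangian method with vanishing tolerances are KKT points under the Cone Continuity Property (CCP). Moreover, CCP is the weakest condition under which AKKT implies KKT for all objectives (Theorems 4.3 and 5.1).
- Along subsequences converging to a feasible point that satisfies quasinormality (QN), the multipliers of the penalized constraints are bounded, provided the remaining multipliers are (Theorem 5.2).

For the first two we only condense known arguments from [2, 5, 7, 8, 11, 13]. For the third, the proof in [8] normalizes an unbounded sequence, extracts nested subsequences, invokes an AKKT theorem whose proof is omitted there, and contradicts QN. We use instead the fact that there are finitely many sets of violated constraints, followed by the triangle inequality.

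Dual boundedness has received much attention. In optimization it has been studied under QN [1], under relaxed QN [4], and, again by contradiction, for elastic safeguards [6]. Further results for GNEPs appear in [12]. The works closest to our argument are [3, 10], which obtain boundedness in optimization from a Polyak–Łojasiewicz inequality for the infeasibility measure. Lemma 3.1 below contains a playerwise inequality of that kind, so the idea of using such an estimate is not ours. What we offer is its short derivation from QN for games. Our detailed comparison is with [8]; we have not made a line-by-line comparison with these other works.

Section 2 proves the one fact needed from nonlinear programming. Section 3 treats the constraint qualifications, Section 4 the AKKT condition and the main result, and Section 5 the algorithm. Section 6 concludes. The proof of Theorem 4.1 uses nothing but the definitions.

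We write $\nabla_v$ for the gradient with respect to $x^v$, $\|\cdot\|$ for the Euclidean norm, and $a_+:=\max\{a,0\}$. Maxima and minima of vectors are componentwise. For a multifunction $K$, the set $\limsup_{x\to\bar x}K(x)$ consists of all limits of sequences $w^k\in K(x^k)$ with $x^k\to\bar x$.

## 2 Preliminaries

The following is the AKKT theorem of [2]. The proof is the penalty argument of McShane [13]; see also [9].

**Lemma 2.1.** *Let $\bar x$ be a local minimizer of $f$ subject to $g\le0$, with $f$ and $g$ continuously differentiable. For every small $r>0$ there are $y$ with $\|y-\bar x\|<r$ and $\lambda_i\ge0$ such that*

$$\Big\|\nabla f(y)+\sum_{i:\,g_i(\bar x)=0}\lambda_i\nabla g_i(y)\Big\|\le 2r.$$

*Proof.* Let $B$ be the closed ball of radius $r$ about $\bar x$. For small $r$, the point $\bar x$ is optimal in $B$ and the inactive constraints stay negative on $B$. For $\rho>0$ put

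$$\varphi_\rho(y):=f(y)-f(\bar x)+\|y-\bar x\|^2+\rho\|g(y)_+\|^2.$$

At a feasible point of $\partial B$ we have $\varphi_\rho\ge r^2$, and at an infeasible one $\varphi_\rho>0$ for large $\rho$. The open sets $\{\varphi_\rho>0\}$ increase with $\rho$, so one of them covers the compact set $\partial B$. As $\varphi_\rho(\bar x)=0$, this $\varphi_\rho$ attains its minimum over $B$ at an interior point $y$. The equation $\nabla\varphi_\rho(y)=0$ gives the claim with $\lambda_i=2\rho\,g_i(y)_+$. □

## 3 Joint Constraint Qualifications for GNEPs

Fix a feasible point $\bar x$. Let $F(x):=(\nabla_vf^v(x))_{v=1}^N$ and

$$K^v(x):=\Big\{\sum_{i:\,g_i^v(\bar x)=0}\lambda_i\nabla_vg_i^v(x):\ \lambda_i\ge0\Big\},\qquad K(x):=\prod_{v=1}^NK^v(x).$$

The next two definitions come from [8, Section 4].

**Definition 3.1 (CCP-GNEP).** *CCP-GNEP holds at $\bar x$ if $\limsup_{x\to\bar x}K^v(x)\subset K^v(\bar x)$ for every $v$.*

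This is equivalent to

$$\limsup_{x\to\bar x}K(x)\subset K(\bar x). \tag{3.1}$$

One direction follows block by block. For the other, set all blocks but one to zero.

**Definition 3.2 (QN-GNEP).** *QN-GNEP holds at $\bar x$ if there do not exist a player $v$, a nonzero $\lambda\in\mathbb R^{m_v}_+$ and a sequence $x^k\to\bar x$ such that $\sum_i\lambda_i\nabla_vg_i^v(\bar x)=0$ and, whenever $\lambda_i>0$, we have $g_i^v(\bar x)=0$ and $g_i^v(x^k)>0$ for all $k$.*

This is [8, Definition 4.3] with its quantifiers made explicit, as they are used in the proof of [8, Theorem 6.3]. We now turn it into an inequality. Let $V^v(x):=\{i:g_i^v(x)>0\}$ be the set of constraints of player $v$ violated at $x$.

**Lemma 3.1.** *If QN-GNEP holds at $\bar x$, then there is $c>0$ such that, for all $x$ near $\bar x$, all $v$ and all $\lambda\ge0$,*

$$c\sum_{i\in V^v(x)}\lambda_i\ \le\ \Big\|\sum_{i\in V^v(x)}\lambda_i\nabla_vg_i^v(x)\Big\|. \tag{3.2}$$

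*Proof.* There are finitely many players and index sets. It therefore suffices to fix $v$ and a nonempty set $I$ that equals $V^v(x)$ at points arbitrarily close to $\bar x$, and to treat those points. By continuity, the constraints in $I$ are active at $\bar x$. QN-GNEP then says that the continuous function

$$x\mapsto\operatorname{dist}\big(0,\operatorname{conv}\{\nabla_vg_i^v(x):i\in I\}\big)$$

is positive at $\bar x$. Hence it is at least some $c>0$ nearby, which is (3.2) by homogeneity. □

The choice $\lambda=g^v(x)_+$ gives the Polyak–Łojasiewicz inequality mentioned in the introduction.

## 4 Approximate-KKT conditions for GNEPs

The residual of player $v$ is

$$R^v(x,\lambda):=\nabla_vf^v(x)+\sum_{i=1}^{m_v}\lambda_i^v\nabla_vg_i^v(x).$$

**Definition 4.1 (KKT-GNEP and AKKT-GNEP [8]).** *A pair $(x,\lambda)$ is $\varepsilon$-inexact if, for all $v$ and $i$,*

$$\|R^v(x,\lambda)\|\le\varepsilon\qquad\text{and}\qquad|\min\{\lambda_i^v,-g_i^v(x)\}|\le\varepsilon.$$

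*A feasible point $\bar x$ satisfies KKT-GNEP if some pair $(\bar x,\lambda)$ is $0$-inexact. It satisfies AKKT-GNEP if there are $\varepsilon_k$-inexact pairs $(x^k,\lambda^k)$ with $\lambda^k\ge0$, $x^k\to\bar x$ and $\varepsilon_k\to0$.*

Here is the main result, in a form stronger than [8, Example 5.1].

**Theorem 4.1 (Failure of AKKT-GNEP at solutions).** *Consider the jointly convex game in two scalar variables*

$$\min_{x^v}\ x^v\quad\text{s.t.}\quad\tfrac12(x^1-x^2)^2\le0,\qquad v=1,2.$$

*Every point with $x^1=x^2$ is a solution, but $\max_v|R^v(x,\lambda)|\ge1$ for all $x\in\mathbb R^2$ and $\lambda\in\mathbb R^2_+$. In particular, no solution satisfies AKKT-GNEP.*

*Proof.* A player's only feasible strategy is to copy the other, so every point with $x^1=x^2$ is a solution. Given any $x$ and $\lambda\ge0$, choose $v$ with $x^v\ge x^{-v}$. Then

$$R^v(x,\lambda)=1+\lambda^v(x^v-x^{-v})\ge1.\qquad\square$$

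**Remark 4.1.** If multipliers of either sign are allowed, this game has an $\varepsilon$-inexact pair exactly when $\varepsilon\ge\frac12$. Indeed, take such a pair with $\varepsilon\le\frac12$ and choose $v$ as above. Then $\lambda^v\ge-\varepsilon$ and $0\le x^v-x^{-v}\le\sqrt{2\varepsilon}\le1$, so $\varepsilon\ge R^v\ge1-\varepsilon$. Conversely, the pair $x=(1,0)$, $\lambda=(-\frac12,1)$ is $\frac12$-inexact.

For the positive results we restate Definition 4.1 in terms of cones.

**Lemma 4.1.** *A feasible point $\bar x$ satisfies KKT-GNEP if and only if $-F(\bar x)\in K(\bar x)$. It satisfies AKKT-GNEP if and only if*

$$-F(\bar x)\in\limsup_{x\to\bar x}K(x), \tag{4.1}$$

*whether or not $\lambda^k\ge0$ is required in Definition 4.1.*

*Proof.* The first assertion is the definition. Take $\varepsilon_k$-inexact pairs with $x^k\to\bar x$ and $\varepsilon_k\to0$. For large $k$, negative multipliers and multipliers of constraints inactive at $\bar x$ have modulus at most $\varepsilon_k$. Setting them to zero changes the residuals by $o(1)$ and yields (4.1).

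Conversely, let $x^k\to\bar x$ and let $w^k\in K(x^k)$ tend to $-F(\bar x)$. Use the coefficients of $w^k$ as multipliers, with zeros for the inactive constraints. The residuals tend to zero. The term $|\min\{\lambda_i^{k,v},-g_i^v(x^k)\}|$ is eventually zero for inactive $i$, and is at most $|g_i^v(x^k)|\to0$ for active $i$. □

**Theorem 4.2** ([8, Theorem 5.1])**.** *Suppose that each constraint has the form $g_i^v(x)=a(x^v)\,b(x^{-v})+d(x^{-v})$, where the functions $a,b,d$ may depend on $v$ and $i$. Then every solution $\bar x$ satisfies AKKT-GNEP.*

*Proof.* We claim that

$$K^v(x^v,\bar x^{-v})\subset K^v(x)\quad\text{for all $x$ near $\bar x$.} \tag{4.2}$$

The generator $\nabla_vg_i^v(x^v,\bar x^{-v})$ vanishes if $a$ is constant or $b(\bar x^{-v})=0$. Otherwise $b$ is continuous, being a multiple of $g_i^v(s,\cdot)-g_i^v(t,\cdot)$ for any $s,t$ with $a(s)\ne a(t)$. The generator is then $b(\bar x^{-v})/b(x^{-v})$ times $\nabla_vg_i^v(x)$, and this ratio is positive near $\bar x$. This proves (4.2).

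Apply Lemma 2.1 to each player, with the others fixed at $\bar x^{-v}$. It gives $y_r^v$ within $r$ of $\bar x^v$, and $w_r^v\in K^v(y_r^v,\bar x^{-v})$ within $2r$ of $-\nabla_vf^v(y_r^v,\bar x^{-v})$. As $r\to0$, the stacked vectors satisfy $y_r\to\bar x$ and $w_r\to-F(\bar x)$. By (4.2), $w_r\in K(y_r)$ for small $r$. Hence (4.1) holds. □

Standard Nash equilibrium problems are the case $b=1$, $d=0$.

**Theorem 4.3** ([8, Theorem 5.4])**.** *CCP-GNEP holds at a feasible point $\bar x$ if and only if, for every choice of objective functions, AKKT-GNEP at $\bar x$ implies KKT-GNEP at $\bar x$.*

*Proof.* Every $w\in\mathbb R^n$ equals $-F(\bar x)$ for the objectives $f^v(x)=-\langle w,x\rangle$. By Lemma 4.1, the implication for all objectives is therefore the inclusion (3.1). □

## 5 Algorithm and Convergence

Let player $v$ now have two groups of continuously differentiable constraints. The constraints $g^v\le0$ are penalized, and the lower-level constraints $h^v\le0$ are kept in the subproblems. The definitions above apply to the combined system. The method of [8] (see also [11]) is the following. We omit its stopping test, since the results concern infinite sequences.

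**Algorithm AL-GNEP.**

*Step 0.* Fix $u^{\max}\ge0$, $\tau\in(0,1)$, $\gamma>1$ and a bounded sequence of tolerances $\varepsilon_k>0$. Choose $x^0$, $\lambda^0$, $u^0\in[0,u^{\max}]$ and penalty parameters $\rho^{0,v}>0$. Perform Steps 1–3 for $k=1,2,\dots$

*Step 1.* Find $x^k$ and $\mu^k$ such that, with

$$\lambda^{k,v}:=\big(u^{k-1,v}+\rho^{k-1,v}g^v(x^k)\big)_+, \tag{5.1}$$

we have, for all $v$ and $j$,

$$\Big\|R^v(x^k,\lambda^k)+\sum_l\mu_l^{k,v}\nabla_vh_l^v(x^k)\Big\|\le\varepsilon_k,\qquad|\min\{\mu_j^{k,v},-h_j^v(x^k)\}|\le\varepsilon_k. \tag{5.2}$$

*Step 2.* Write $\sigma^{k,v}:=\|\min\{\lambda^{k,v},-g^v(x^k)\}\|$. Set $\rho^{k,v}:=\rho^{k-1,v}$ if $\sigma^{k,v}\le\tau\sigma^{k-1,v}$, and $\rho^{k,v}:=\gamma\rho^{k-1,v}$ otherwise.

*Step 3.* Choose $u^k\in[0,u^{\max}]$.

By (5.1), $R^v(x^k,\lambda^k)$ is the partial gradient of the augmented Lagrangian of player $v$. Thus (5.2) says that the subproblem is solved $\varepsilon_k$-inexactly.

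**Theorem 5.1** ([8, Theorem 6.1 and Corollary 6.1])**.** *Suppose that $x^k\to\bar x$ and $\varepsilon_k\to0$ along an infinite set $S$ of iterations, with $\bar x$ feasible. Then $\sigma^{k,v}\to0$ along $S$ for every $v$, and $\bar x$ satisfies AKKT-GNEP. If CCP-GNEP holds at $\bar x$, then $\bar x$ satisfies KKT-GNEP.*

*Proof.* We use the usual dichotomy [7, 11]. If $\rho^{k,v}$ is eventually constant, Step 2 makes $\sigma^{k,v}$ decay geometrically. Otherwise $\rho^{k,v}\to\infty$. Then (5.1) gives $\lambda_i^{k,v}=0$ for large $k\in S$ if $g_i^v(\bar x)<0$, while $|\min\{\lambda_i^{k,v},-g_i^v(x^k)\}|\le|g_i^v(x^k)|\to0$ if $g_i^v(\bar x)=0$. In both cases $\sigma^{k,v}\to0$ along $S$. Together with (5.2) and Lemma 4.1, this gives AKKT-GNEP. The last assertion follows from Theorem 4.3. □

QN-GNEP for the combined system implies QN-GNEP for the penalized constraints alone, by taking zero multipliers for $h^v$. The next theorem therefore contains [8, Theorem 6.3].

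**Theorem 5.2.** *Suppose that $x^k\to\bar x$ along an infinite set $S$, that $\bar x$ is feasible, and that $\{\mu^k\}_{k\in S}$ is bounded. If the penalized constraints satisfy QN-GNEP at $\bar x$, then $\{\lambda^k\}_{k\in S}$ is bounded. If also $\varepsilon_k\to0$ along $S$, then each of its limit points, completed by a suitable $\bar\mu$, is a Lagrange multiplier at $\bar x$, and so $\bar x$ satisfies KKT-GNEP.*

*Proof.* Fix a player and drop the index $v$, so that $\nabla$ means $\nabla_v$. For $i\notin V(x^k)$, (5.1) gives $0\le\lambda_i^k\le u_i^{\max}$. For the other indices and large $k\in S$, (3.2), (5.2) and the triangle inequality give

$$c\sum_{i\in V(x^k)}\lambda_i^k\le\varepsilon_k+\|\nabla f(x^k)\|+\sum_iu_i^{\max}\|\nabla g_i(x^k)\|+\sum_j|\mu_j^k|\,\|\nabla h_j(x^k)\|.$$

The right side is bounded on $S$, which proves the first assertion.

Every limit point $\bar\lambda$ extends to a limit point $(\bar\lambda,\bar\mu)$ of $\{(\lambda^k,\mu^k)\}_{k\in S}$. If $\varepsilon_k\to0$ along $S$, then (5.2) and $\sigma^{k,v}\to0$ (Theorem 5.1) become the KKT-GNEP conditions in the limit. □

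**Remark 5.1.** For the game of Theorem 4.1, the discussion in [8] leaves two possibilities: a subproblem cannot be solved, or the iterates are unbounded. When the constraint is penalized for both players and $\varepsilon_k\to0$, the first one always occurs. Indeed, $\lambda^k\ge0$ by (5.1), so Step 1 is impossible as soon as $\varepsilon_k<1$.

## 6 Conclusions

The failure of AKKT-GNEP in the example of [8] is a pointwise fact. Its proof needs no sequences, and it shows that the residual is bounded away from zero on the whole space.

Dual boundedness at a feasible quasinormal limit point, with bounded lower-level multipliers, also has a direct explanation. The safeguard bounds the multipliers of the satisfied constraints, and quasinormality bounds those of the violated ones. This estimate uses neither the AKKT theorem, nor the rule for updating the penalty parameters, nor vanishing tolerances.
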